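# Distributionally Memoryless Omega-regular Control of MDPs is $\Sigma^2_1$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process (MDP) under a strategy generates a sequence of probability distributions over its states. Recent methods control this sequence with distributionally memoryless strategies, which are arbitrary maps from the current distribution to a choice of actions. Such strategies suffice for safety and reach-avoidance. Akshay, Neysari and Žikelić posed the problem of synthesizing one that satisfies an omega-regular specification from every distribution in a given set, and noted that it inherits Skolem-hardness from Markov chains.

We determine the exact complexity of this problem. It is complete for $\Sigma^2_1$, the existential fragment of third-order arithmetic. The lower bound holds for one fixed acyclic MDP and the specification that a set of states holds a majority of the mass at some time and a minority at another, and it persists under a fixed margin. Only the initial set varies, and it is a convex set given by strict and non-strict affine inequalities. We also give an 18-state MDP with a three-step specification for which such a strategy exists if and only if the Continuum Hypothesis holds. Finally, we prove a decidable dichotomy. For every fixed omega-regular language, with the MDP, the initial set and the labelling of distributions as input, the problem either lies in $\Pi^1_2$ or is $\Sigma^2_1$-complete.

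## 1 Introduction

When an MDP models a robot swarm or a population of molecules, the object to be controlled is the distribution of mass over its states. A strategy turns an initial distribution into a sequence of distributions, and a *distributional specification* is a property of this sequence [6].

Certificate-based methods for such specifications use *distributionally memoryless* (DM) strategies, whose choices depend only on the current distribution. DM strategies are sufficient for safety [2], reach-avoidance [3] and entropy objectives [4]. Akshay, Neysari and Žikelić [1] extended the approach to all $\omega$-regular specifications. They ask for one DM strategy that wins from every distribution in a set $\mathsf{Init}$, and they give sound and complete certificates for such strategies. They note that DM strategies may no longer be sufficient, and keep the restriction in order to enable automation.

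This leaves two questions. How hard is the synthesis problem? For which specifications is the restriction to DM strategies itself a source of hardness? In this paper we answer both.

1. **Exact complexity (Theorem 9).** The existence of a winning DM strategy is $\Sigma^2_1$-complete, and so lies beyond the whole analytical hierarchy. This holds for a fixed acyclic MDP and the specification $\mathbf F(\mu(T)>\frac12)\wedge\mathbf F(\mu(T)<\frac12)$, even if positive instances are promised to be winnable with a fixed margin. The initial sets are convex but not closed. One fixed strategy with a step counter wins all these instances, so the entire difficulty comes from forbidding memory.
2. **Independence from ZFC (Proposition 3).** An explicit instance with 18 states has a winning DM strategy exactly when the Continuum Hypothesis (CH) holds.
3. **A dichotomy for all $\omega$-regular languages (Theorem 12).** If a language satisfies two decidable conditions, then synthesis reduces to finding one suitable run for each initial distribution separately, and lies in $\Pi^1_2$. For every other language it is $\Sigma^2_1$-complete and has an instance equivalent to CH. This holds already for deterministic MDPs, closed initial polytopes, and propositions that depend only on the support.

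The idea behind the lower bounds is as follows. Two runs that meet in the same distribution must continue in the same way. Hence the choices of a DM strategy define a relation on the reals, which all runs share. Each initial distribution can test one clause about this relation, and a polytope of initial distributions acts as a universal quantifier.

These results concern DM strategies with no regularity assumption, as in the problem statements of [1, 2, 3]. Section 6 derives consequences for Borel and semialgebraic strategies.

**Related work.** Distributional reachability is Skolem-hard already for Markov chains [5]. Korthikanti et al. [6] showed that model checking MDPs against distributional $\omega$-regular properties is undecidable in general. Neither result concerns one memoryless strategy shared by many initial distributions.

Our two conditions are state-labelled variants of *totally ordered residuals* and *progress consistency* from the theory of positional games [7, 8]. Newman and Plummer [9] show that the order of residuals is what separates uniform from non-uniform positionality in one-player games. The local conflicts used in Section 5.2 adapt the small games showing that these conditions are necessary for positionality. Section 5.1 refines the usual well-ordering argument for merging positional strategies, see e.g. [10]. These works ask when positional strategies always suffice, whereas we classify the problem of deciding whether one exists.

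Elsewhere in verification, HyperCTL\* satisfiability is $\Sigma^2_1$-complete [11], and memoryless strategies make satisfiability of a strategy logic undecidable [12]. In both cases the model is unknown, while ours is a given finite MDP. Independence from ZFC is known for context-free games [13] and for learnability [14]. The characterization of CH that we use goes back to Sierpiński, see [15].

## 2 Preliminaries

We work in ZFC. For a finite set $X$, we write $\Delta(X)$ for the set of probability distributions over $X$. Positions in a word $w$ are numbered $w[0],w[1],\dots$

**MDPs.** An MDP $\mathcal M=(S,\mathit{Act},P)$ has a finite set of states $S$, a finite nonempty set of actions $\mathit{Act}(s)$ at each state, and rational successor distributions $P(s,a)\in\Delta(S)$. It is *deterministic* if every action has a single successor, in which case we describe it as a directed graph. It is *acyclic* if its only cycles are self-loops at absorbing states.

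**MDPs as distribution transformers.** A *decision rule* $d$ assigns to each state $s$ a distribution $d(s)$ over $\mathit{Act}(s)$. It transforms $\mu\in\Delta(S)$ into $\sum_{s,a}\mu(s)\,d(s)(a)\,P(s,a)$. We write $\mu\to\nu$ if some rule transforms $\mu$ into $\nu$. A *run* is a sequence $\mu_0\to\mu_1\to\cdots$. Runs are exactly the sequences of distributions induced by history-dependent strategies [16, Section 5.5].

**Sets of distributions.** As in [3], an *affine set* is defined by a finite conjunction of strict or non-strict affine inequalities. All our coefficients are rational. A *polytope* is a bounded affine set defined by non-strict inequalities. A *semilinear set* is a finite union of affine sets.

**$\omega$-regular languages.** These are given by non-deterministic Büchi automata (NBA) or by LTL formulas. We use Büchi's congruence [17]: for every $\omega$-regular $L\subseteq\Sigma^\omega$ one can compute a congruence $\sim$ of finite index on $\Sigma^+$ such that, if $u_n\sim v_n$ for all $n$, then $u_0u_1\cdots\in L\iff v_0v_1\cdots\in L$.

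**Complexity classes.** Second-order arithmetic quantifies over natural numbers and subsets of $\mathbb N$. A set $B\subseteq\mathbb N$ is in $\Pi^1_2$ if it is defined by a formula $\forall X\,\exists Y\,\theta(X,Y,n)$, where $\theta$ quantifies only over numbers. It is in $\Sigma^2_1$ if it is defined by a formula
$$\Psi(n)\;\equiv\;\exists\mathcal X\subseteq 2^{\mathbb N}.\ \psi(\mathcal X,n),$$
where $\psi$ is any formula of second-order arithmetic with a predicate for $\mathcal X$. Completeness refers to computable many-one reductions. The class $\Sigma^2_1$ has complete sets (see e.g. [11]), and they are not definable in second-order arithmetic. Forcing cannot change the truth value of a $\Pi^1_2$ sentence, whereas CH is independent of ZFC if ZFC is consistent [18].

## 3 Problem Statement

**Distributional specifications.** A *labelling* is a map $\lambda:\Delta(S)\to\Sigma$ to a finite alphabet such that each $\lambda^{-1}(a)$ is semilinear. A *specification* consists of a labelling and an $\omega$-regular language $L\subseteq\Sigma^\omega$. A run is *winning* if its word $\lambda(\mu_0)\lambda(\mu_1)\cdots$ lies in $L$. This is effectively equivalent to giving an NBA over affine atomic propositions, as in [1].

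**Distributionally memoryless strategies.** Following [2, Section 4.1], a *DM strategy* is a map $\pi$ from $\Delta(S)$ to decision rules. We write $\mathcal M^\pi(\mu)$ for the result of applying $\pi(\mu)$ to $\mu$. The strategy *wins from* $\mathsf{Init}$ if iterating $\mathcal M^\pi$ from any $\mu_0\in\mathsf{Init}$ gives a winning run.

**Problem statement.** The problem $\mathrm{Synth}$ asks, given an MDP, a semilinear set $\mathsf{Init}$ and a specification, whether some DM strategy wins from $\mathsf{Init}$. We write $\mathrm{Synth}(L)$ for the problem in which $L$ is fixed and the labelling remains part of the input.

**Proposition 1.** *$\mathrm{Synth}$ is in $\Sigma^2_1$.*

*Proof.* Distributions, decision rules and runs can be coded by subsets of $\mathbb N$, so the graph of a DM strategy is coded by some $\mathcal X\subseteq2^{\mathbb N}$. Second-order arithmetic can express that $\mathcal X$ codes such a graph, and that every run from $\mathsf{Init}$ that follows it is accepted by the NBA. ∎

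**Example 2 (An 18-state instance).** For $i\in\{1,2\}$, *packet $i$* consists of five states $A_i,B_i,C_i,Z_i,U_i$. The remaining states are $D_1,D_2,Q$ and the absorbing states $A,B,C,Z,W$. The MDP is deterministic, with the following edges.

| State | $A_i$ | $B_i$ | $C_i$ | $Z_i$ | $U_i$ | $D_i$ | $Q$ |
|---|---|---|---|---|---|---|---|
| Successors | $A,D_i$ | $B,D_i$ | $C,D_i$ | $Z,D_i$ | $C,Z,D_i$ | $Q$ | $W,Z$ |

Let $\mathsf{Init}$ contain all distributions over the ten packet states. We use the name of a state for its mass. Let $\mathsf{half}$ say that each packet has mass $\frac12$, and put
$$\begin{aligned}
\mathsf{pair}&\equiv\mathsf{half}\wedge A_1=B_2\le\tfrac18\wedge B_1=A_2\le\tfrac18\wedge C_1=C_2=Z_1=Z_2=0,\\
\mathsf{clash}&\equiv\mathsf{half}\wedge U_1=U_2=0\wedge A_1=A_2\wedge B_1\ne B_2\wedge 0<C_1\le C_2\le2C_1,\\
\mathsf{one}&\equiv(D_1,D_2)\in\{(0,\tfrac12),(\tfrac12,0)\}.
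\end{aligned}$$
The specification is
$$\big(\mathsf{pair}\Rightarrow\mathbf X(\mathsf{one}\wedge C>0)\wedge\mathbf{XXX}(W>0)\big)\;\wedge\;\big(\mathsf{clash}\Rightarrow\mathbf X\,\mathsf{one}\wedge\mathbf{XXX}(W=0)\big).$$

**Proposition 3.** *Example 2 has a winning DM strategy if and only if CH holds.*

*Proof.* From a distribution satisfying $\mathsf{half}$, the formula $\mathbf X\,\mathsf{one}$ says that one packet is entirely discarded into its state $D_i$, and the other is entirely kept. The distribution at time 2 then has the form
$$\nu(a,b,c)=(A:a,\ B:b,\ C:c,\ Z:\tfrac12-a-b-c,\ Q:\tfrac12).$$
From $\mathsf{pair}$ with $A_1=a$ and $B_1=b$, the options are $\nu(a,b,c)$ and $\nu(b,a,c)$ for any $0<c\le\frac12-a-b$. From $\mathsf{clash}$, the options are $\nu(A_i,B_i,C_i)$ for $i=1,2$.

Let $E$ be the set of triples $(a,b,c)$ for which the strategy sends positive mass to $W$ at $\nu(a,b,c)$. This set can be chosen freely among non-negative triples with sum at most $\frac12$. Winning choices at time 0 exist exactly when:

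- (a) for all $a,b\in[0,\frac18]$ there is $c>0$ with $(a,b,c)\in E$ or $(b,a,c)\in E$;
- (b) $E$ contains no two triples $(a,b,c),(a,b',c')$ with $b\ne b'$ and $0<c\le c'\le2c$.

Assume CH, and well-order $[0,\frac18]$ in type $\omega_1$. For each $a$, list $a$ and its predecessors without repetition as $b_1,b_2,\dots$, and put all triples $(a,b_n,4^{-n})$ into $E$. Then (a) and (b) hold.

Conversely, let $E$ satisfy (a) and (b), and put $E_a=\{b\mid\exists c>0.\,(a,b,c)\in E\}$. By (b), the values of $c$ in one interval $(2^{-n-1},2^{-n}]$ contribute at most one $b$. Thus $E_a$ is countable. If CH fails, take $X\subseteq[0,\frac18]$ of size $\aleph_1$ and $b\in[0,\frac18]$ outside $\bigcup_{a\in X}E_a$. By (a) we have $X\subseteq E_b$, a contradiction. ∎

## 4 Hardness of Distributionally Memoryless Synthesis

We first rewrite $\Sigma^2_1$ formulas as systems of clauses over the unit cube. We then show how an MDP can select a literal of a clause, and finally give the reduction.

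### 4.1 Clause Systems

Fix $k\ge1$ and finitely many relation symbols of arity $k$. A *signed symbol* $\Lambda$ is $R$ or $\neg R$ for a relation symbol $R$, and $\bar\Lambda$ is its opposite.

A *literal* is an expression $\Lambda(t_1,\dots,t_k)$ with $t_i\in\{z_1,\dots,z_k,0,*\}$ in which no variable occurs twice. Its *instances* at $z\in[0,1]^k$ are the tuples obtained from $(t_1,\dots,t_k)$ by substituting the coordinates of $z$ for the variables, and arbitrary numbers in $[0,1]$ for the stars.

**Definition 4 (Clause system).** A *clause* $c$ consists of a nonempty polytope $P_c\subseteq[0,1]^k$ and a nonempty set of literals with pairwise distinct relation symbols. A *clause system* $\Gamma$ is a finite nonempty set of clauses. A *model* of $\Gamma$ interprets each symbol as a subset of $[0,1]^k$ so that, for all $c\in\Gamma$ and $z\in P_c$, some literal $\Lambda(t)$ of $c$ has an instance $z'$ at $z$ for which $\Lambda(z')$ is true.

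**Lemma 5.** *From a $\Sigma^2_1$ formula $\Psi(n)$ one can compute clause systems $\Gamma_n$, which differ only in the polytope of one clause, such that $\Gamma_n$ has a model if and only if $\Psi(n)$ holds.*

*Proof.* Let $\Psi(n)\equiv\exists\mathcal X.\,\psi(\mathcal X,n)$. We allow different arities and numbers of variables during the proof. At the end we pad argument lists with $0$ and polytopes with unconstrained coordinates, which preserves the existence of a model.

*Step 1: A first-order sentence over $[0,1]$.* We use rational affine inequalities and uninterpreted relation symbols. The axioms
$$\mathit{Nat}(1),\qquad\neg\mathit{Nat}(z)\ \text{ if }z=0\text{ or }\tfrac12<z<1,\qquad\mathit{Nat}(z)\leftrightarrow\mathit{Nat}(2z)\ \text{ if }0<z\le\tfrac12$$
have the unique solution $\mathit{Nat}=\{2^{-n}\mid n\in\mathbb N\}$. We let $2^{-n}$ represent $n$.

Let $g(z)$ be $3z$ on $[0,\frac13]$, $3z-2$ on $[\frac23,1]$, and $0$ elsewhere. With $a,b,c,e$ ranging over $\mathit{Nat}$, add the axioms
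$$\begin{aligned}
&\mathit{Add}(a,1,c)\leftrightarrow c=a,&&\mathit{Add}(a,b/2,c)\leftrightarrow\exists e.\ \mathit{Add}(a,b,e)\wedge c=e/2,\\
&\mathit{Mul}(a,1,c)\leftrightarrow c=1,&&\mathit{Mul}(a,b/2,c)\leftrightarrow\exists e.\ \mathit{Mul}(a,b,e)\wedge\mathit{Add}(e,a,c),\\
&\mathit{Mem}(1,z)\leftrightarrow z\ge\tfrac23,&&\mathit{Mem}(a/2,z)\leftrightarrow\mathit{Mem}(a,g(z)).
\end{aligned}$$
By induction, they say that $\mathit{Add}$ and $\mathit{Mul}$ represent addition and multiplication, and that $\mathit{Mem}(2^{-n},z)$ holds iff $n$ lies in $X_z=\{n\mid g^n(z)\ge\frac23\}$. Every $X\subseteq\mathbb N$ equals $X_z$ for $z=\sum_{n\in X}2\cdot3^{-n-1}$.

Represent $\mathcal X$ by a unary symbol $\mathit{Fam}$, with the axiom that $X_z=X_{z'}$ implies $\mathit{Fam}(z)\leftrightarrow\mathit{Fam}(z')$. Then $\psi$ translates to a first-order formula $\psi^*(a)$. Let $\chi$ be the conjunction of all the axioms and $\forall a\in\mathit{Nat}.\ \mathit{In}(a)\Rightarrow\psi^*(a)$, where $\mathit{In}$ is fresh. Then $\Psi(n)$ holds iff $\chi$ has a model in which $\mathit{In}(2^{-n})$ is true. The last requirement is the clause $\mathit{In}(z)$ on the polytope $\{z=2^{-n}\}$. It remains to turn $\chi$ into clauses.

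*Step 2: Removing inequalities.* Using extra quantified variables, we may assume that every atom is either a relation symbol applied to distinct variables, or an inequality $\ell(\bar z)\ge0$ with $|\ell|\le1$ on the cube. Introduce fresh symbols $Z,Z'$ and the clauses

- $Z(z)$ on $\{z=0\}$, and $\neg Z(z)$ on $\{z\ge\frac12\}$;
- $\neg Z(z)\vee Z'(w)$ on $\{w=2z\}$, and $\neg Z'(z)\vee Z(z)$ on $[0,1]$.

They are satisfied by $Z=Z'=\{0\}$. They also force $Z=\{0\}$, because repeated doubling takes any positive element of $Z$ into $[\frac12,1]$.

Replace each atom $\ell(\bar z)\ge0$ by $R_\ell(\bar z)$ for a fresh symbol $R_\ell$. Add the clause $R_\ell(\bar z)$ on $\{\ell(\bar z)\ge0\}$ and the clause $\neg R_\ell(\bar z)\vee Z(w)$ on $\{w=-\ell(\bar z)\}$, omitting clauses with empty polytopes. These say exactly that $R_\ell=\{\ell\ge0\}$.

*Step 3: Removing connectives and quantifiers.* We use a Tseitin-style translation [19]. Put $\chi$ in negation normal form, with bound variables renamed apart. For each occurrence of a subformula $\eta$, introduce a symbol $Q_\eta(\bar z)$, where $\bar z$ lists the variables quantified above $\eta$. Add the clause $Q_\chi$ and the following clauses, all on full cubes.

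| $\eta$ | Clauses |
|---|---|
| atom or negated atom | $\neg Q_\eta(\bar z)\vee\eta$ |
| $\eta_1\wedge\eta_2$ | $\neg Q_\eta(\bar z)\vee Q_{\eta_i}(\bar z)$ for $i=1,2$ |
| $\eta_1\vee\eta_2$ | $\neg Q_\eta(\bar z)\vee Q_{\eta_1}(\bar z)\vee Q_{\eta_2}(\bar z)$ |
| $\forall w.\,\eta_1$ | $\neg Q_\eta(\bar z)\vee Q_{\eta_1}(\bar z,w)$ |
| $\exists w.\,\eta_1$ | $\neg Q_\eta(\bar z)\vee Q_{\eta_1}(\bar z,*)$ |

In any model of these clauses, $Q_\eta$ implies $\eta$ by induction, so $\chi$ holds. Conversely, a model of $\chi$ satisfies the clauses when each $Q_\eta$ is interpreted as the set defined by $\eta$. ∎

### 4.2 Selecting Literals by Moving Mass

Fix a clause system $\Gamma$. Let $K=\{1,\dots,k\}\times\{0,1\}$, and encode $z\in[0,1]^k$ as the distribution
$$\mathrm{enc}(z)(j,1)=z_j/k,\qquad\mathrm{enc}(z)(j,0)=(1-z_j)/k.$$
Let $V$ be the set of pairs $(\Lambda,\kappa)$ of a signed symbol and an element of $K$. We write $[\Lambda,z]\in\Delta(V)$ for $\mathrm{enc}(z)$ placed on $\{\Lambda\}\times K$, and call such distributions *pure*.

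For each relation symbol $R$ we introduce a *test*, which has the polytope $[0,1]^k$ and the two literals $R(z_1,\dots,z_k)$ and $\neg R(z_1,\dots,z_k)$. A *task* is a clause or a test. For a task $c$, let $V_c\subseteq V$ contain the pairs whose signed symbol occurs in $c$. Let $J_c\subseteq\Delta(V_c)$ contain the distributions whose support involves at least two signed symbols.

Each task has *moves* from $K$ to $V_c$. For each of its literals $\Lambda(t)$, fix a permutation $\sigma$ of $\{1,\dots,k\}$ with $\sigma(j)=i$ whenever $t_i=z_j$. This literal lets $(j,b)$ move to $(\Lambda,(\sigma(j),b'))$, where

- $b'=b$ if $t_{\sigma(j)}=z_j$;
- $b'=0$ if $t_{\sigma(j)}=0$;
- $b'$ is arbitrary if $t_{\sigma(j)}=*$.

We say that $c$ *can produce* $\nu$ from $z$ if $\nu$ results from dividing the mass of $\mathrm{enc}(z)$ among these moves. A *solution* is a set $O$ of pure distributions such that every clause $c$ can produce an element of $O$ from every $z\in P_c$, and $O$ never contains both $[R,z]$ and $[\neg R,z]$. It is *total* if it always contains one of the two.

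**Lemma 6.**

1. *A task $c$ can produce $[\Lambda,z']$ from $z$ exactly when $z'$ is an instance at $z$ of a literal of $c$ with signed symbol $\Lambda$. Everything else that it can produce lies in $J_c$.*
2. *If $c$ is a clause and $c'$ is a test, then $J_c\cap J_{c'}=\emptyset$.*
3. *If $\Gamma$ has a model, then it has a total solution. If it has a solution, then it has a model.*

*Proof.* (1) The literals of a task have distinct signed symbols. So the result lies in $J_c$ unless all mass uses the same literal. In that case the mass $1/k$ of coordinate $j$ moves to coordinate $\sigma(j)$, and the encoded value is kept, set to $0$, or chosen freely.

(2) An element of $J_{c'}$ involves both $R$ and $\neg R$ for some $R$, and no clause contains both.

(3) Given a model, let $O=\{[\Lambda,z]\mid\Lambda(z)\text{ is true}\}$. Given a solution, interpret $R$ as $\{z\mid[R,z]\in O\}$. Then $\Lambda(z)$ is true whenever $[\Lambda,z]\in O$. Both directions now follow from (1). ∎

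### 4.3 The Reduction

For $T\subseteq S$ and $\delta>0$, define
$$\varphi_{\mathrm{maj}}=\mathbf F(\mu(T)>\tfrac12)\wedge\mathbf F(\mu(T)<\tfrac12),\qquad\varphi_\delta=\mathbf F(\mu(T)\ge\tfrac12+\delta)\wedge\mathbf F(\mu(T)\le\tfrac12-\delta).$$

A strategy could try to avoid meeting other runs by sending a tiny amount of mass along a second literal. Example 2 forbids this with the exact predicate $\mathsf{one}$, which is not available under a margin. Instead, we occupy every distribution in $J_c$ with another run that needs the opposite continuation.

**Proposition 7.** *From a clause system $\Gamma$ one can compute an acyclic MDP with transition probabilities in $\{0,\frac12,1\}$, a set of states $T$, a rational $\delta>0$ and an affine set $\mathsf{Init}$ such that:*

1. *if $\Gamma$ has a model, then some DM strategy wins $\varphi_\delta$ from $\mathsf{Init}$;*
2. *if some DM strategy wins $\varphi_{\mathrm{maj}}$ from $\mathsf{Init}$, then $\Gamma$ has a model.*

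*Only $\mathsf{Init}$ depends on the polytopes of $\Gamma$.*

*Proof.* We first build a deterministic MDP with weights $h:S\to\{-1,0,1\}$, and write $h(\mu)=\sum_s h(s)\mu(s)$.

*Construction.* Each task $c$ gives two *types*, a prover and a blocker. Number the types $\tau=1,\dots,m$ and put $n_\tau=2^{\tau+1}$. Each type has a set $K_\tau$, a polytope $I_\tau\subseteq\Delta(K_\tau)$ and a *demand* $d_\tau$.

| Type | $K_\tau$ | $I_\tau$ | $d_\tau$ if $c$ is a clause | $d_\tau$ if $c$ is a test |
|---|---|---|---|---|
| prover of $c$ | $K$ | $\mathrm{enc}(P_c)$ | $+1$ | $-1$ |
| blocker of $c$ | $V_c$ | $\Delta(V_c)$ | $-1$ | $+1$ |

The states and edges are as follows.

- There are waiting states $(\tau,i,\kappa)$ for $0\le i<n_\tau$ and $\kappa\in K_\tau$. If $i<n_\tau-1$, the only successor is $(\tau,i+1,\kappa)$.
- The elements of $V$ are states. From $(\tau,n_\tau-1,\kappa)$, a prover enters $V$ by the moves of its task, and a blocker goes to $\kappa\in V$.
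- Each state in $V$ has two successors, $o_{+1}$ and $o_{-1}$. Both lead to the start of a path $e_2,e_3,\dots,e_{n_m}$, whose last state is absorbing.

Set $h(\tau,n_\tau-1,\kappa)=-d_\tau$ and $h(o_{\pm1})=\pm1$. All other weights are $0$.

Place each $I_\tau$ on the states $(\tau,0,\cdot)$ and take the convex hull. We obtain $\mathsf{Init}$ from this polytope by requiring, for each blocker $\tau$ and each $\Lambda$, that the states $(\tau,0,(\Lambda,\cdot))$ have total mass less than $1$. Thus the elements of $\mathsf{Init}$ of a single type form $\mathrm{enc}(P_c)$ for the prover of $c$, and $J_c$ for its blocker.

Consider a run from $\mathsf{Init}$ in which type $\tau$ has initial mass $t_\tau$. This mass is in $V$ exactly at time $n_\tau$. It has nonzero weight only at the times $n_\tau\pm1$, and these $2m$ times are distinct. Hence
$$h(\mu_{n_\tau-1})=-d_\tau t_\tau,\qquad\text{and}\qquad h(\mu_{n_\tau+1})=d_\tau t_\tau\ \text{ if all this mass goes to }o_{d_\tau}.\tag{1}$$

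*From a model to a strategy.* Let $O$ be a total solution. Suppose that all mass is on the last waiting layer of the prover of $c$ and encodes some $z\in P_c$. The strategy then produces a pure distribution, which is in $O$ if $c$ is a clause and outside $O$ if $c$ is a test. At other distributions, the moves into $V$ are arbitrary.

At a distribution $\mu$ with $\mu(V)=1$, all mass goes to $o_{+1}$ if $\mu\in O$ or $\mu\in J_c$ for a test $c$. Otherwise all mass goes to $o_{-1}$. By Lemma 6(2), every run from $\mathsf{Init}$ of a single type $\tau$ therefore sends all its mass to $o_{d_\tau}$.

Now suppose that $0<\mu(V)<1$ and that $\mu$ occurs on a run from $\mathsf{Init}$, necessarily at some time $n_\tau$. The support of $\mu$ determines $\tau$. Indeed, mass of a type $\tau'>\tau$ is in the states $(\tau',n_\tau,\cdot)$, and mass of a type $\tau'<\tau$ is in $e_j$ with $j=n_\tau-n_{\tau'}\in[n_\tau/2,n_\tau)$. At such $\mu$, the strategy sends all mass in $V$ to $o_{d_\tau}$.

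On every run from $\mathsf{Init}$, some type has $t_\tau\ge1/m$. By (1), the weight is at least $1/m$ at one time and at most $-1/m$ at another.

*From a strategy to a model.* Suppose that, under a DM strategy $\pi$, the weight takes both signs on every run from $\mathsf{Init}$. For $\nu\in\Delta(V)$, let $\mathrm{ans}(\nu)$ be the sign of $h(\mathcal M^\pi(\nu))$. A run of a single type $\tau$ has weight $-d_\tau$ at time $n_\tau-1$, and weight zero at all other times except $n_\tau+1$. Its distribution $\nu$ at time $n_\tau$ must therefore satisfy $\mathrm{ans}(\nu)=d_\tau$.

Runs of the blocker of $c$ reach every element of $J_c$. So on $J_c$ the answer is opposite to the demand of the prover of $c$. By Lemma 6(1), the prover must always produce a pure distribution.

Let $O$ be the set of pure distributions with answer $+1$. The provers of clauses produce elements of $O$. The provers of tests show that, for all $R$ and $z$, one of $[R,z]$ and $[\neg R,z]$ has answer $-1$. Thus $O$ is a solution, and $\Gamma$ has a model.

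*From weights to $T$.* Replace each state $s$ by two copies $(s,0)$ and $(s,1)$. An edge to $s$ becomes an action that leads to $(s,1)$ with probability $(1+h(s))/2$ and to $(s,0)$ otherwise. The copies of $e_{n_m}$ are made absorbing. Let $T=S\times\{1\}$.

Let $\iota$ be the injective linear map that splits the mass of each state in these proportions, and replace $\mathsf{Init}$ by $\iota(\mathsf{Init})$. Choices at the two copies of a state average to a single choice. So the successors of $\iota(\mu)$ are exactly the $\iota(\nu)$ with $\mu\to\nu$, and DM strategies transfer in both directions. Since $\iota(\mu)(T)=(1+h(\mu))/2$, we can take $\delta=1/(2m)$. ∎

**Remark 8 (Memory makes these instances trivial).** By (1), sending all mass in $V$ to $o_{d_\tau}$ at each time $n_\tau$ wins $\varphi_\delta$ from $\mathsf{Init}$, whether or not $\Gamma$ has a model.

**Theorem 9 (Exact complexity).** *$\mathrm{Synth}$ is $\Sigma^2_1$-complete. More precisely, there are a fixed acyclic MDP, a set of states $T$ and a rational $\delta>0$ with the following property. For every $\Sigma^2_1$ set $B$ there is a computable sequence of affine sets $\mathsf{Init}_n$, defined by strict and non-strict inequalities, such that:*

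- *if $n\in B$, then some DM strategy wins $\varphi_\delta$ from $\mathsf{Init}_n$;*
- *if $n\notin B$, then no DM strategy wins even $\varphi_{\mathrm{maj}}$ from $\mathsf{Init}_n$.*

*There is also an affine initial set for which the first conclusion holds under CH and the second holds under its negation.*

*Proof.* By Propositions 1 and 3, CH is equivalent to a $\Sigma^2_1$ sentence. Choose a $\Sigma^2_1$ formula $\Psi$ such that $\Psi(0)$ is equivalent to CH and $\{n\mid\Psi(n+1)\}$ is $\Sigma^2_1$-complete. Apply Lemma 5 and Proposition 7. The resulting MDP, $T$ and $\delta$ do not depend on $n$. The upper bound is Proposition 1. ∎

## 5 A Dichotomy for Distributional $\omega$-regular Specifications

We now determine exactly which languages give rise to this complexity.

**Definition 10 (Mergeable language).** An $\omega$-regular language $L\subseteq\Sigma^\omega$ is *mergeable* if, for all $a\in\Sigma$, $x,x'\in\Sigma^+$, $u\in a\Sigma^*$ and $y,y'\in a\Sigma^\omega$:

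- **(M1)** if $xy\in L$ and $x'y'\in L$, then $xy'\in L$ or $x'y\in L$;
- **(M2)** if $xuy\in L$, then $xy\in L$ or $xu^\omega\in L$.

**Example 11.** The languages $\mathbf Gp$, $\mathbf Fp$, $p\,\mathbf U\,q$, $\mathbf G(p\Rightarrow\mathbf Fq)$ and $\mathbf Gp\wedge\mathbf{GF}q$ are mergeable, as are all prefix-independent $\omega$-regular languages. The languages $\mathbf Fp\wedge\mathbf Fq$, $\mathbf Gp\vee\mathbf Gq$ and $\mathbf Fp\Rightarrow\mathbf Gq$ violate (M1). The last of these patterns occurs in the benchmarks of [1]. The language $\mathbf F(p\wedge\mathbf Fq)$ violates (M2), with $x=a=\emptyset$, $u=a\{p\}$ and $y=a\{q\}^\omega$.

**Theorem 12 (Dichotomy).** *Let $L$ be $\omega$-regular. It is decidable whether $L$ is mergeable.*

1. *If $L$ is mergeable, then $\mathrm{Synth}(L)$ is in $\Pi^1_2$, and forcing cannot change the answer to any instance.*
2. *Otherwise, $\mathrm{Synth}(L)$ is $\Sigma^2_1$-complete and has an instance equivalent to CH. This holds for a fixed deterministic MDP, a fixed labelling that depends only on supports, and initial sets that are polytopes.*

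For decidability, note that (M1) says that the sets $\{y\in a\Sigma^\omega\mid xy\in L\}$ form a chain as $x$ varies. Condition (M2) says that the set for $xu$ is contained in the set for $x$ whenever $xu^\omega\notin L$. It suffices to check these inclusions of $\omega$-regular languages for finitely many representatives of the classes of $\sim$. We prove the two items in turn.

### 5.1 Mergeable Languages

Call a run *admissible* if $\mu_i=\mu_j$ always implies $\mu_{i+1}=\mu_{j+1}$, and every suffix that starts in $\mathsf{Init}$ is winning. Suffixes of admissible runs are admissible.

**Lemma 13.** *Let $L$ be mergeable. Some DM strategy wins from $\mathsf{Init}$ if and only if every $\mu\in\mathsf{Init}$ starts an admissible run.*

*Proof.* The runs of a winning DM strategy are admissible. For the converse, we merge admissible runs into a strategy.

For infinite words $y,y'$ with the same first letter, write $y\preceq y'$ if $xy\in L$ implies $xy'\in L$ for all $x\in\Sigma^+$. By (M1), this is a total preorder on each $a\Sigma^\omega$. It has finitely many classes because $\sim$ has finite index. Moreover, $y\preceq y'$ implies $by\preceq by'$ for every letter $b$.

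Well-order the admissible runs. Suppose that $\mu$ starts an admissible run. Call an admissible run from $\mu$ *best* if its word is $\preceq$-greatest among such runs. Let $\rho^\mu$ be the least admissible run that has a best run from $\mu$ as a suffix. Choose $\pi(\mu)$ so that $\mathcal M^\pi(\mu)$ is the successor of $\mu$ on $\rho^\mu$. This successor again starts an admissible run. Define $\pi$ arbitrarily elsewhere.

Let $\mu_0,\mu_1,\dots$ be the run of $\pi$ from some $\mu_0\in\mathsf{Init}$, and put $a_i=\lambda(\mu_i)$. Let $y_i$ be the word of the suffix of $\rho^{\mu_i}$ from $\mu_i$, and write $y_i=a_iy'_{i+1}$. Then $y'_{i+1}$ is the word of an admissible run from $\mu_{i+1}$, so $y'_{i+1}\preceq y_{i+1}$. Since $y_0\in L$, induction gives
$$a_0\cdots a_{i-1}\,y_i\in L\quad\text{for all }i.\tag{2}$$
Call $i\ge1$ a *jump* if $y'_i\prec y_i$.

*Finitely many jumps.* If $i$ is not a jump, then $\rho^{\mu_{i-1}}$ has a best run from $\mu_i$ as a suffix, so $\rho^{\mu_i}\le\rho^{\mu_{i-1}}$ in the well-order. Hence $\rho^{\mu_i}$ is constant from some index $j$ on. The strategy follows this run from then on, so $a_ja_{j+1}\cdots=y_j$. By (2), the run of $\pi$ is winning.

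*Infinitely many jumps.* By the pigeonhole principle and Ramsey's theorem, there are jumps $i_1<i_2<\cdots$ such that the letters $a_{i_n}$ are equal, the words $y_{i_n}$ are $\preceq$-equivalent, and the blocks $u_n=a_{i_n}\cdots a_{i_{n+1}-1}$ are $\sim$-equivalent. Put $u=u_1$, $y=y_{i_1}$ and $y'=y'_{i_2}$. Then $y'\prec y$. Applying $y'_i\preceq y_i$ for $i_1<i<i_2$ gives $y\preceq uy'$.

We claim that $y\preceq u^\omega$. Otherwise the greater of $y'$ and $u^\omega$ is strictly below $y$. So some $x\in\Sigma^+$ satisfies $xy\in L$, $xy'\notin L$ and $xu^\omega\notin L$. But $y\preceq uy'$ gives $xuy'\in L$, contradicting (M2).

By (2) and the claim, $a_0\cdots a_{i_1-1}u^\omega\in L$. Since $u_n\sim u$ for all $n$, the word $a_0a_1\cdots$ is in $L$. ∎

Admissibility is an arithmetical property of the code of a run, because acceptance by a deterministic Muller automaton is arithmetical. So the condition in Lemma 13 is $\Pi^1_2$. The lemma is a theorem of ZFC and thus also holds in forcing extensions. This proves Theorem 12(1).

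### 5.2 Non-mergeable Languages

*Proof of Theorem 12(2).* Given a clause system $\Gamma$, we build an instance that has a winning DM strategy iff $\Gamma$ has a model. Only its initial polytope depends on the polytopes of $\Gamma$. The claim then follows as in Theorem 9.

*Choosing the words.* We distinguish two cases.

- **Case 1: (M1) fails.** There are $x,x'\in\Sigma^+$ and $\alpha,\beta\in a\Sigma^\omega$ with $x\alpha,x'\beta\in L$ and $x\beta,x'\alpha\notin L$.
- **Case 2: (M1) holds and (M2) fails.** There are $x\in\Sigma^+$, $u\in a\Sigma^*$ and $\beta\in a\Sigma^\omega$ with $xu\beta\in L$ and $x\beta,xu^\omega\notin L$. Put $\alpha=u^\omega$.

In Case 2, apply (M1) to the prefixes $x$ and $xu$. It shows that $xy\in L$ implies $xuy\in L$ for all $y\in a\Sigma^\omega$. Hence $xu^r\beta\in L$ for all $r\ge1$, and we may replace $u$ by any positive power.

Every nonempty $\omega$-regular language contains an ultimately periodic word. We may therefore assume that $\alpha=\alpha_1\alpha_2^\omega$ and $\beta=\beta_1\beta_2^\omega$, where all four factors have the same length $N\ge2$, and where $\alpha_1=\alpha_2=u$ in Case 2.

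We use all tasks in Case 1, and only the clauses in Case 2. For a clause $c$, put $x_c=x$ and $b_c=x\beta$. For a test $c$, put $x_c=x'$ and $b_c=x'\alpha$. Let $w=x\alpha$ in Case 1 and $w=xu\beta$ in Case 2. Then $w\in L$ and $b_c\notin L$.

*The MDP.* There are three kinds of states.

- *Entry states* are $(c,i,\kappa)$ with $0\le i<|x_c|$ and $\kappa\in K$. The index $i$ increases at each step. From the last index, a move of $c$ from $\kappa$ to $(\Lambda,\kappa')$ leads to the loop state $(\Lambda,\kappa',0,\bot)$.
- *Loop states* are $(\Lambda,\kappa,i,f)$, with a phase $0\le i<N$ and a flag $f\in\{\bot,\mathsf a_1,\mathsf a_2,\mathsf b_1,\mathsf b_2\}$. The phase increases modulo $N$. When it wraps around, $\Lambda$ becomes $\bar\Lambda$, and the flags $\mathsf a_1,\mathsf b_1$ become $\mathsf a_2,\mathsf b_2$. The only choice is at phase $0$ with flag $\bot$. There the action *off* sets the flag to $\mathsf b_1$. The action *on* sets it to $\mathsf a_1$ in Case 1 and leaves it at $\bot$ in Case 2.
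- *Escape states* are $(c,j)$ with $1\le j\le2N'$, where $w$ and all $b_c$ have period $N'$ from position $N'$ on. The counter $j$ increases at each step and returns from $2N'$ to $N'+1$. Each state $(c,0,\kappa)$ has an additional edge to $(c,1)$.

Let $\mathsf{Init}$ be the convex hull of the polytopes $\mathrm{enc}(P_c)$, placed on the states $(c,0,\cdot)$.

*The labelling.* The label of a distribution is determined by its support, as follows.

1. If the support contains escape states, all with the same counter $j$, the label is $b_c[j]$ when they belong to a single task $c$, and $w[j]$ otherwise.
2. If it consists of entry states with the same $c$ and $i$, the label is $x_c[i]$.
3. If it consists of entry states with index $0$ from several tasks, the label is $w[0]$.
4. If it consists of loop states with the same phase $i$, the label is $\gamma_r[i]$. Here $r=2$ if $\mathsf a_2$ or $\mathsf b_2$ occurs, and $r=1$ otherwise. The word $\gamma\in\{\alpha,\beta\}$ is chosen as follows.
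   - If only one signed symbol occurs, then $\gamma=\beta$ exactly when $\mathsf b_1$ or $\mathsf b_2$ occurs.
   - If several occur in Case 1, then $\gamma=\alpha$ exactly when they form a set $\{R,\neg R\}$.
   - If several occur in Case 2, then $\gamma=\alpha$.

All other distributions get the label $a$.

*The words of runs.* From an initial distribution involving several tasks, letting all mass escape gives the winning word $w$.

Now consider a run that starts in a single task $c$. If any mass escapes, its word is $b_c\notin L$. Otherwise the run reads $x_c$ and enters the loop. Identify $V$ with the loop states of phase $0$ and flag $\bot$. By Lemma 6(1), the distribution at this point is pure or lies in $J_c$.

If it lies in $J_c$, the set of signed symbols in the support changes only by negating all its members. The word of the run is then $b_c$ in Case 1 and $x\alpha$ in Case 2. Both are losing, so a winning run must reach some pure $[\Lambda,z]$.

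Fix a DM strategy. Call $[\Lambda,z]$ *on* if no mass takes the action *off* there, and *off* otherwise. If $[\Lambda,z]$ is off, the word read from it is $\beta$. Here we use that $\alpha_1[0]=a=\beta_1[0]$. If it is on, then in Case 1 the word read from it is $\alpha$, and in Case 2 the run reads $u$ and arrives at $[\bar\Lambda,z]$. A run that enters the loop at $[\Lambda,z]$ therefore behaves as follows.

- In Case 1, the run of a clause wins iff $[\Lambda,z]$ is on, and the run of a test wins iff it is off.
- In Case 2, the word is $x\beta$, $xu\beta$ or $xu^\omega$. The run wins iff $[\Lambda,z]$ is on and $[\bar\Lambda,z]$ is off.

*Correctness.* Suppose that the strategy wins. In Case 1, the pure distributions that are on form a solution, because the tests ensure that $[R,z]$ and $[\neg R,z]$ are never both on. In Case 2, the distributions $[\Lambda,z]$ that are on while $[\bar\Lambda,z]$ is off form a solution. So $\Gamma$ has a model.

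Conversely, let $O$ be a total solution. At pure distributions, play *on* inside $O$ and *off* outside $O$. Runs of a single task never escape. They produce an element of $O$ if the task is a clause, and a pure distribution outside $O$ if it is a test. From initial distributions involving several tasks, all mass escapes. This DM strategy wins from $\mathsf{Init}$. ∎

## 6 Consequences for Certificates and Template-based Synthesis

By the soundness and completeness theorem of [1], a DM strategy wins iff it has a distributional certificate. Theorems 9 and 12 therefore also classify the existence of a strategy together with a certificate. They do not affect the guarantees of [1] for fixed affine templates. They do limit what richer templates can achieve.

**Corollary 14.** *Consider acyclic MDPs with affine initial sets and the specification $\varphi_{\mathrm{maj}}$.*

1. *Some instance has a winning DM strategy, but no Borel measurable one.*
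2. *The existence of a winning semialgebraic DM strategy is semi-decidable and undecidable. In particular, there is no computable bound on the size of the template needed to express one.*

*Proof.* The model extracted from a strategy in Proposition 7 is $R=\{z\mid\mathrm{ans}([R,z])=+1\}$. It is Borel if the strategy is Borel, and semialgebraic if the strategy is semialgebraic.

(1) Apply the reduction to the true $\Sigma^2_1$ sentence stating that some $\mathcal X$ is a non-principal ultrafilter on $\mathbb N$. A winning Borel strategy would make $\mathit{Fam}$ Borel. The coding of sets in Lemma 5 is continuous, so the ultrafilter would be Borel, which is impossible [20].

(2) Enumerate formulas over the real field with parameters. Runs of an acyclic MDP are constant after $|S|$ steps. So Tarski's procedure decides whether some values of the parameters make a given formula define a winning strategy.

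For undecidability, we reduce from finite satisfiability of relational first-order sentences, which is undecidable by Trakhtenbrot's theorem [21]. Given a sentence $\theta$, let $\chi$ say that a unary relation $D\subseteq[0,1]$ is nonempty, that it contains no nontrivial interval, and that $\theta$ holds relativized to $D$. Apply Steps 2 and 3 of Lemma 5, followed by Proposition 7.

A winning semialgebraic strategy gives a semialgebraic $D$ without intervals. Such a set is finite, so $\theta$ has a finite model. Conversely, a finite model of $\theta$ placed inside $[0,1]$ gives a semialgebraic model of the clauses, by quantifier elimination. The strategy in Proposition 7 can then be taken semialgebraic, by definable choice [22]. ∎

The dependence on CH disappears if the strategy, like the certificates of [1], may read the state of the NBA. An *automaton-indexed strategy* maps each pair $(q,\mu)$ to a decision rule and a successor of $q$ on the letter $\lambda(\mu)$. It wins if the resulting path of the NBA is accepting for every $\mu_0\in\mathsf{Init}$. The following proposition uses standard arguments and completes the comparison.

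**Proposition 15.** *A winning automaton-indexed strategy exists iff every $\mu_0\in\mathsf{Init}$ starts a winning run. Deciding this is $\Pi^1_2$-complete. So is $\mathrm{Synth}(\mathbf Gp\wedge\mathbf{GF}q)$, and hence the bound in Theorem 12(1) is attained.*

*Proof.* Take the product of the relation $\to$ with the NBA. Let $I$ be the set of pairs that start an accepting path, and let $\mathcal C$ be the distance within $I$ to a pair with an accepting state. At each pair in $I$, choose a successor in $I$, with smaller $\mathcal C$ if the pair is not accepting. This wins from all of $I$ and proves the nontrivial direction of the equivalence. The existence of a winning run from every $\mu_0$ is a $\Pi^1_2$ statement.

For $\mathbf Gp\wedge\mathbf{GF}q$, the same argument applies directly to the distributions satisfying $p$, with those satisfying $q$ accepting. So DM strategies suffice for this language, and it remains to prove hardness for it.

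Every $\Pi^1_2$ set has the form $\{n\mid\forall X\exists Y\forall i\exists j.\,\theta\}$ with $\theta$ computable relative to $X$ and $Y$. Given $n$, take a non-deterministic Turing machine that reads the bits of $X$, guesses those of $Y$, and searches for witnesses $j$ for $i=0,1,\dots$ in turn. It enters a marked state after each success.

As in [23], code a configuration by a point of $[0,1]^4$, with coordinates for the control state, the unread input, and the two halves of a binary work tape. Use the coding of Lemma 5: the test $z\ge\frac23$ reads a bit, the map $g$ removes it, and $z\mapsto(z+2b)/3$ adds a bit $b$. The step relation $E$ is then semilinear. Every input coordinate codes a set, and every set has a code. Add a dummy configuration $z^0$ with a step to each initial configuration.

Take states $\{\mathit{old},\mathit{new}\}\times K$ with $k=4$. The edges are $(\mathit{new},\kappa)\to(\mathit{old},\kappa)$ and $(\mathit{old},(j,b))\to(\mathit{new},(j,b'))$ for both values of $b'$. A pair $(z,z')$ is represented by placing $\frac12\mathrm{enc}(z)$ on the old states and $\frac12\mathrm{enc}(z')$ on the new ones. Its successors are exactly the pairs $(z',z'')$.

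Let $p$ say that $(z,z')\in E$, and let $q$ say that $z'$ is marked. Let $\mathsf{Init}$ contain the pairs $(z^0,z')$ in which $z'$ is initial, with an arbitrary input coordinate. Every element of $\mathsf{Init}$ starts a winning run iff $\forall X\exists Y\forall i\exists j.\,\theta$. ∎

## 7 Conclusion

We showed that distributionally memoryless synthesis for $\omega$-regular specifications is $\Sigma^2_1$-complete, that small instances are equivalent to CH, and that two decidable conditions identify the languages for which this happens. For synthesis tools, the results suggest indexing the strategy template by the automaton state, as is already done for certificates.

Two questions remain open. Our lower bound under a margin uses non-closed initial sets, while our lower bound for polytopes uses exact tests. We do not know whether $\Sigma^2_1$-hardness persists for polytopes under a margin. It would also be interesting to classify the mergeable languages further within $\Pi^1_2$.
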